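# Certifying Solution Counts of Model RB at High Density: A Square-Root Bound and a Conditional Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

The problem #CSP($\ge d^{n/t}$) asks whether an instance with $n$ variables and domain size $d$ has at least $d^{n/t}$ solutions. We ask when the answer "no" can be proved efficiently for a random instance of Model RB, which has $d=n^\alpha$ and $rn\ln n$ constraints of arity $k$. Suppose $r\ge C\max(\alpha,1)$, where $C$ depends only on the arity and the tightness. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm then certifies, with high probability, that there are fewer than $(\varepsilon\sqrt d)^n$ solutions. Conversely, assume the planted clique conjecture for $k$-uniform hypergraphs of every constant edge density. If $\alpha>1/k$ and $t>2k\alpha/(k\alpha-1)$, no polynomial-time certifier exists for any $r$. Under this conjecture, for $\alpha>3/k$ and large $r$, the square root $t=2$ is therefore the only tractable integer $t\ge2$.

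## Introduction

Model RB (Xu and Li 2000) is a random constraint satisfaction problem whose phase transitions can be located exactly. Let $p$ be the tightness of its constraints. When $\alpha>1/k$ and $k\ge1/(1-p)$, satisfiability is lost at density $r_s=-\alpha/\ln(1-p)$. Following work of Bailey et al. (2007) on 3-SAT, Yin and Huang (2011) studied #CSP($\ge d^{n/t}$) for integers $t\ge2$. Under the same conditions they placed its threshold at $r_{cr}=(1-1/t)r_s$. They singled out the square-root case $t=2$ for their experiments, and proposed estimating the number of solutions by its expectation.

This estimate never reads the constraints, so it proves nothing about a given instance. More refined average-case counters can share this limitation. For example, Bencs et al. (2026) leave open a certifiable version of their algorithm for the antiferromagnetic Ising model. We ask for which $t$ an efficient algorithm can *prove* that an instance of Model RB has fewer than $d^{n/t}$ solutions. Nothing in the formula for $r_{cr}$ suggests that $t=2$ is special.

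The closest earlier work is that of Hsieh et al. (2022), who certify upper bounds on the number of solutions of random Boolean CSPs. Their results, like the refutation algorithms of Allen et al. (2015), concern a fixed domain. For large domains the natural tool is the container method (Kleitman and Winston 1982; Alon and Rödl 2005). It names the values of some variables so as to confine the others to sets of size about $\sqrt d$. In Model RB, however, a named value typically gives each neighbour only $O(1)$ bits. The direct argument thus names a constant fraction of the variables and stops at an exponent above $1/2$. We know of no earlier polynomial-time certificate that reaches $d^{n/2}$ for general $\alpha$ at constant $r$.

Our first aim is to reach this bound. For $r\ge C(k,p)\max(\alpha,1)$ and any fixed $\varepsilon>0$, we certify fewer than $(\varepsilon\sqrt d)^n$ solutions in polynomial time. The new ingredient is a rigidity property of pseudorandom relations. Suppose that the variables of a constraint range almost freely over sets of size about $\sqrt d$. Then a rough description of one of these sets yields a rough description of the next. By passing such descriptions along walks, we describe all the sets with $o(n)$ bits.

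Our second aim is to see whether one can go further. We assume the hypergraph planted clique conjecture at every constant edge density. For $\alpha>1/k$, we then rule out polynomial-time certification whenever $t>2k\alpha/(k\alpha-1)$. This holds however large $r$ is, even when the instance has no solutions at all. For certifiers that examine the relations one at a time and ignore the names of values, as ours does, we rule out every $t>2$ for every $\alpha$. In contrast, quasi-polynomial time suffices for each $t$ once $r$ is large.

## Preliminary

All parameters other than $n$ are fixed rationals, and we ignore rounding. We write "whp" for "with probability $1-o(1)$", and $Z$ for the number of solutions. Matrix norms are operator norms, and entropies use natural logarithms.

**Definition 1** (Model RB) *Let $k\ge2$, $\alpha,r>0$, $0<p<1$ and $q=1-p$. There are $n$ variables with domain $[d]$, where $d=n^\alpha$, and $m=rn\ln n$ independent constraints. The scope of a constraint $c$ is a uniform ordered $k$-tuple of distinct variables. Its relation $R_c$ disallows a uniform set of $pd^k$ tuples.*

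**Definition 2** (Certifier) *An algorithm certifies $Z<B$ if it accepts a random instance whp and never accepts an instance with $Z\ge B$.*

We write $v\in c$ when $v$ is in the scope of $c$. Let $G$ be the multigraph with one edge for each constraint, joining the first two variables of its scope. We call these variables the *ends* of the constraint. Let $A$ be the adjacency matrix of $G$, let $\Delta=2m/n$, and let $W=A-(\Delta/n)J$, where $J$ is the all-ones matrix.

**Definition 3** (Balanced matrices) *Consider the array $\mathbf 1_{R_c}-q$. A **slice** is a $d\times d$ matrix obtained by fixing all variables except the ends, with either end indexing the rows. A **flattening** is the $d\times d^{k-1}$ matrix with rows indexed by one end and columns by all the other variables. Put $\ell=8k$. A matrix $M$ with $D$ columns is **balanced** if*
$$\Big|\sum_y\prod_{i=1}^{\ell}M(a_i,y)\Big|\le\sqrt D\,\ln d$$
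*for every sequence of rows $a_1,\dots,a_\ell$ in which some row occurs exactly once.*

**Definition 4** (Regular instance) *Fix $0<\delta\le1$ and an integer $j\ge1$, and put $L=\lceil\delta\sqrt d\rceil$. An instance is $(\delta,j)$-regular if the following hold.*

*(a) All degrees of $G$ lie in $[\Delta/2,2\Delta]$. Each variable is in at most $k\Delta$ scopes, and each pair of variables is in at most two. Also $\|W\|\le C_0\sqrt\Delta$, where $C_0$ is an absolute constant fixed in Lemma 1.*

*(b) All slices and flattenings are balanced.*

*(c) Take any slice and mark any $j$ rows and $j$ columns. Delete them, together with every row having a disallowed entry in a marked column and every column having a disallowed entry in a marked row. What remains has norm at most $pL/8$.*

Tests like (b) were used by Buhai et al. (2023) to exclude unbalanced bicliques. Test (c) is the neighbourhood trick of Alon et al. (1998).

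**Definition 5** (Excess, deficit and violation) *Let $\mu=(\mu_v)$ be a product distribution on assignments, and put $s_v(a)=\ln\frac1{L\mu_v(a)}$. With $a$ drawn from $\mu_v$, define*
$$\mathrm{def}_v=\mathbb E\,s_v(a)^-,\qquad \mathrm{Def}=\frac1n\sum_v\mathrm{def}_v,\qquad \mathrm{Exc}_\theta=\frac1n\sum_v\mathbb E\,(s_v(a)-\theta)^+,$$
*and let $\mathrm{Exc}=\mathrm{Exc}_0$. Let $\mathrm{viol}_c$ be the probability under $\mu$ that $c$ is violated, and put*
$$V=\frac{\ln d}{m}\sum_c\mathrm{viol}_c,\qquad \mathrm{cost}(c)=1+\mathrm{viol}_c\ln d+\sum_{v\in c}\mathrm{def}_v .$$

The average entropy of the $\mu_v$ is thus $\ln L+\mathrm{Exc}-\mathrm{Def}$.

**Definition 6** (Guess) *A guess is a probability vector $\nu$ on $[d]$ with all entries at least $1/(2d)$. Its error for $\mu_v$ at tolerance $\theta\ge0$ is*
$$\mathrm{err}_\theta(\mu_v,\nu)=\mathbb E_{a\sim\mu_v}\Big(\ln\frac1{L\nu(a)}-\theta\Big)^+ .$$

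For large $n$, the quantity inside this expectation is at most $\ln d$.

## Certifying #CSP($\ge d^{n/2}$)

**Theorem 1** *For all $k\ge2$ and $0<p<1$ there is a constant $C$ with the following property. If $\alpha>0$ and $r\ge C\max(\alpha,1)$, then for every fixed $\varepsilon>0$ a deterministic polynomial-time algorithm certifies $Z<(\varepsilon\sqrt d)^n$ for Model RB. In particular, it certifies $Z<d^{n/2}$ when $\varepsilon=1$.*

The algorithm only checks regularity. The work lies in showing that every regular instance has few solutions. Revealing part of a uniformly random solution leaves marginals whose product violates few constraints (Lemma 8). If there are many solutions, these marginals have small deficit (Lemma 4), and they can then be guessed from $o(n)$ bits (Lemmas 5–7). This in turn bounds the entropy of the part that was revealed.

Throughout this section $r\ge8\max(\alpha,1)$, so $\ln d\le\Delta$. The letter $K$ denotes constants, at least $1$, that depend **only on $k$ and $p$** and may change from line to line. We take $n$ large in terms of all parameters, including $\delta$ and $j$. Put $\Lambda=\ln\ln d$.

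**Lemma 1** *For every $\delta$ there is a $j$ such that Model RB is $(\delta,j)$-regular whp. Regularity can be checked in polynomial time.*

*Proof.* There are polynomially many counts, sums and norms to check. The real thresholds may be replaced by close rationals.

The counting conditions in (a) follow from Chernoff and union bounds. For $\|W\|$ we use the following result (Feige and Ofek 2005; Lei and Rinaldo 2015, Theorem 5.2). If $n\rho\ge\ln n$, the adjacency matrix of $G(n,\rho)$ is whp within $O(\sqrt{n\rho})$ of its mean, with an absolute implied constant.

Draw a Poisson($m$) number of edges instead of $m$, and discard repetitions. This gives $G(n,\rho)$ with $\rho=\Delta/n+O(\Delta^2/n^2)$. Whp it differs from $G$ only by the repetitions and at most $m^{2/3}$ random edges, which together have bounded maximum degree. This proves (a).

For (b) and (c), first allow each tuple independently with probability $q$. Conditioning a relation to have the correct size multiplies probabilities by $O(d^k)$. It therefore suffices that each check fails with probability $n^{-\omega(1)}$. The sum in (b) has independent terms of mean zero in $[-1,1]$, so Hoeffding's inequality applies.

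In (c), at most $2q^jd$ rows and $2q^jd$ columns remain, except with probability $e^{-\Omega(d)}$. The remaining entries are independent of the deletions. An $N_1\times N_2$ matrix with independent centred entries in $[-1,1]$ has norm $O(\sqrt{N_1}+\sqrt{N_2}+\tau)$, except with probability $2e^{-\tau^2}$ (Vershynin 2018, Theorem 4.4.5). Take $\tau=\sqrt{q^jd}$ and $j$ large. □

From now on the instance is an arbitrary $(\delta,j)$-regular one. Put $\kappa=p/(8j)$.

**Lemma 2** *Let $\lambda$ be a probability vector on rows with all entries at most $d^{-1/4}$. For a slice $M$,*
$$\sum_y\Big(\sum_a\lambda_aM(a,y)\Big)^\ell\le2\sqrt d\ln d. \tag{1}$$
*For a flattening $M$,*
$$\sum_{y,y'}\Big(\sum_a\lambda_aM(a,y)M(a,y')\Big)^\ell\le2d^{k-1}\ln^2d. \tag{2}$$
*Moreover, draw a row and a column of a slice independently, from distributions with all entries at most $1/L$. The resulting entry is disallowed with probability at least $\kappa$.*

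*Proof.* Draw $a_1,\dots,a_\ell$ independently from $\lambda$, and let $S=\sum_y\prod_iM(a_i,y)$. The left sides of (1) and (2) are $\mathbb ES$ and $\mathbb ES^2$. The probability that no row occurs exactly once is at most $\ell^\ell(d^{-1/4})^{\ell/2}=\ell^\ell d^{-k}$. On that event bound $|S|$ by the number of columns, and otherwise use (b).

A distribution with entries at most $1/L$ is a mixture of uniform distributions on $L$-sets. So suppose that some $L\times L$ submatrix has at most $\kappa L^2$ disallowed entries. Mark $j$ of its rows and $j$ of its columns at random. On average, (c) deletes at most $2j\kappa L\le L/4$ of its unmarked rows and columns. For some marking, at least $L/2$ of its rows and $L/2$ of its columns therefore survive. Their average entry is at least $p-4\kappa\ge p/2$. The norm is then at least $pL/4$, contradicting (c). □

We will repeatedly use that the mean of $\mathbf 1_{R_c}-q$, under any distribution, is $p$ minus the probability of violation. A bar denotes an average over the variables.

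**Lemma 3** *For every product distribution and every $\theta\ge0$,*
$$\mathrm{Exc}\le\mathrm{Exc}_\theta+2+\theta\Big(\frac V{\kappa\ln d}+\frac{C_0}{\sqrt\Delta}\Big)^{1/2}.$$

*Proof.* Fix $\tau>0$ and let $\phi_v=\Pr[s_v>\tau]$. Let $c$ have ends $u,v$. If $\phi_u,\phi_v\ge e^{-\tau}$, then the laws conditioned on $s_u>\tau$ and $s_v>\tau$ have entries at most $1/L$. Hence $\mathrm{viol}_c\ge\kappa\phi_u\phi_v$. In all cases, then, $\phi_u\phi_v\le\mathrm{viol}_c/\kappa+e^{-\tau}$. Averaging over $c$ and using the bound on $\|W\|$ gives
$$\bar\phi^{\,2}-\frac{C_0}{\sqrt\Delta}\le\frac{\phi^{T}A\phi}{n\Delta}\le\frac V{\kappa\ln d}+e^{-\tau}.$$
The lemma follows because $\mathrm{Exc}-\mathrm{Exc}_\theta=\int_0^\theta\bar\phi\,d\tau$. □

**Lemma 4** *For every product distribution, $\mathrm{Exc}\le\frac12\mathrm{Def}+K(V+1)$.*

*Proof.* Call a value $a$ of $v$ *light* if $s_v(a)>3\Lambda$. Let $\phi_v$ be the mass of the light values. Let $\gamma_v\ge\phi_v$ be the mass of the values with $\mu_v(a)\le d^{-1/3}$. Values above this bound have $s_v(a)^-\ge(\ln d)/7$, so
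$$\mathrm{def}_v\ge(1-\gamma_v)(\ln d)/7. \tag{3}$$
Since $s_v(a)\le\ln d+1/(d\mu_v(a))$, we have $\mathrm{Exc}_{3\Lambda}\le\bar\phi\ln d+1$. The last term in Lemma 3 is at most $V+1$ when $\theta=3\Lambda$. It remains to bound $\bar\phi\ln d$.

If $\bar\gamma<1/15$, then (3) gives $\bar\phi\ln d\le(\ln d)/15\le\mathrm{Def}/2$. So assume $\bar\gamma\ge1/15$. We claim that whenever $c$ has ends $u,v$, in either order,
$$\gamma_u\phi_v\le2\,\mathrm{viol}_c/p+1/\ln d.$$
This is clear if $\gamma_u<1/\ln d$. Otherwise let $\lambda$ be $\mu_u$ conditioned on $\mu_u(a)\le d^{-1/3}$. Its entries are at most $d^{-1/4}$. By (1), in each slice at most $K\sqrt d\ln d$ values of $v$ have violation probability below $p/2$ against $\lambda$. The light ones among them have total mass at most $1/\ln d$. Thus $\mathrm{viol}_c\ge(p/2)\gamma_u(\phi_v-1/\ln d)$, which proves the claim.

Averaging the claim gives
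$$\bar\gamma\bar\phi-C_0\sqrt{\bar\phi/\Delta}\le\frac{\gamma^TA\phi}{n\Delta}\le\frac{2V/p+1}{\ln d}.$$
Since $\bar\gamma\ge1/15$ and $\Delta\ge\ln d$, this yields $\bar\phi\ln d\le K(V+1)$. □

The next lemma produces a guess for one variable from $O(\ln^2d)$ bits. It uses the sampling idea of Althöfer (1994).

**Lemma 5** *Let $v$ be an end of $c$. There is a list of at most $\exp(K\ln^2d)$ guesses such that, for every product distribution, some $\nu$ in the list has $\mathrm{err}_{2\Lambda}(\mu_v,\nu)\le K\,\mathrm{cost}(c)$.*

*Proof.* Let $M$ be the flattening with rows indexed by $v$. For each sequence of $\lceil16p^{-2}\ln d\rceil$ columns, let $Q$ be the set of rows whose average over these columns is at least $p/2$. If $Q$ is nonempty, list the equal mixture of the uniform distributions on $Q$ and on $[d]$. Also list the uniform distribution on $[d]$, which serves when $Q$ is empty.

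Let $u$ be the other end. If $\mathrm{def}_u>(\ln d)/14$, any guess will do. Otherwise (3) gives a probability vector $\lambda\le2\mu_u$ with entries at most $d^{-1/4}$. Draw a column $y$ using $\lambda$ for $u$ and $\mu$ for the remaining variables, and put $F(a)=\mathbb E_yM(a,y)$. By Jensen's inequality and (1), $\sum_aF(a)^\ell\le2\sqrt d\ln d$.

By Hoeffding's inequality, some sequence of columns approximates every $F(a)$ within $p/4$. Its set $Q$ lies in $\{F\ge p/4\}$, so $|Q|\le K\sqrt d\ln d$. Values in $Q$ therefore contribute no error at tolerance $2\Lambda$. A value outside $Q$ has violation probability above $p/4$ against $y$. Such values have $\mu_v$-mass at most $8\,\mathrm{viol}_c/p$, and each contributes at most $\ln d$. □

The following lemma is the rigidity property. It transfers a guess across a constraint with no further information about $\mu$.

**Lemma 6** *There is a constant $K_1=K_1(k,p)\ge1$ with the following property. For each constraint $c$ with ends $v,w$, in either order, there is a map $\Phi$ from guesses to guesses such that*
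$$\mathrm{err}_{K_1\theta}(\mu_w,\Phi\nu)\le K\big(\mathrm{err}_\theta(\mu_v,\nu)+\mathrm{cost}(c)\big)$$
*for all product distributions $\mu$, all guesses $\nu$ and all $\theta\ge\Lambda$.*

*Proof.* Complete the vector $\min(\nu,1/L)$ to a probability vector $\lambda$ by spreading the missing mass uniformly. Its entries are at most $d^{-1/4}$. Let $M$ be the flattening with rows indexed by $v$, and define
$$\Gamma(y,y')=\sum_a\lambda_aM(a,y)M(a,y'),\qquad \omega(b)=\frac1{2d^{k-1}\ln^2d}\sum_{y:\,y_w=b}\ \sum_{y'}\Gamma(y,y')^\ell .$$
The vector $\omega$ is nonnegative, and its mass is at most $1$ by (2). Define $\nu'=\Phi\nu$ by completing $\omega/2$ uniformly to a probability vector. This is a guess.

Put $z=2(\mathrm{err}_\theta(\mu_v,\nu)+\mathrm{cost}(c))$. For $u\in c\setminus\{w\}$, let $\tilde\mu_u$ be $\mu_u$ conditioned on $\mu_u(a)\le e^z/L$. For $u=v$, condition also on $\nu(a)\ge e^{-z-\theta}/L$. By Markov's inequality, each variable retains mass at least $1/2$. Hence
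$$\tilde\mu_u\le2\mu_u,\qquad\tilde\mu_u\le2e^z/L,\qquad\tilde\mu_v\le2e^{2z+\theta}\lambda. \tag{4}$$
Call a value of $w$ *compatible* if its violation probability against $\prod_u\tilde\mu_u$ is at most $p/2$. The other values have $\mu_w$-mass at most $2^k\mathrm{viol}_c/p$, so they contribute at most $K\,\mathrm{cost}(c)$ to the error.

Let $B$ be any nonempty set of compatible values. Let $\pi$ be the product distribution on columns that is uniform on $B$ for $w$ and equals $\tilde\mu_u$ for $u\in c\setminus\{v,w\}$. Put $F(a)=\mathbb E_{y\sim\pi}M(a,y)$. The $\tilde\mu_v$-mean of $F$ is at least $p/2$, so (4) gives
$$\mathbb E_{y,y'\sim\pi}\Gamma(y,y')=\sum_a\lambda_aF(a)^2\ge\tfrac18p^2e^{-2z-\theta}.$$
Also $\pi(y)\le|B|^{-1}(2e^z/L)^{k-2}$. Jensen's inequality now yields
$$\sum_{y:\,y_w\in B}\sum_{y'}\Gamma(y,y')^\ell\ge|B|^2\Big(\frac L{2e^z}\Big)^{2(k-2)}\Big(\tfrac18p^2e^{-2z-\theta}\Big)^\ell .$$
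We have $(L^2/d)^{k-1}\ge\delta^{2k-2}\ge e^{-\theta}$ and $\ln^2d\le e^{2\theta}$. For a suitable $K_1$, it follows that
$$\nu'(B)\ge(|B|/L)^2e^{-\sigma},\qquad\text{where }\sigma=K_1(z+\theta). \tag{5}$$

For $\tau\ge0$, let $B_\tau$ be the set of compatible $b$ with $\nu'(b)<e^{-\sigma-\tau}/L$. By (5), $|B_\tau|\le Le^{-\tau}$. Therefore
$$\mu_w(B_\tau)\le\Pr[s_w^->\tau/2]+e^{-\tau/2}.$$
Integrating over $\tau$, the compatible values contribute at most $K_1z+2\,\mathrm{def}_w+2$ to the error at tolerance $K_1\theta$. □

Put $\theta_*=2K_1^6\Lambda$, which is $O(\ln\Delta)$.

**Lemma 7** *Let $\mu$ be a random product distribution. There are guesses $\nu_w$, determined by $\mu$, such that the family $(\nu_w)_w$ takes at most $e^{o(n)}$ values and*
$$\frac1n\sum_w\mathbb E\,\mathrm{err}_{\theta_*}(\mu_w,\nu_w)\le K\,\mathbb E(\mathrm{Def}+V+1).$$

*Proof.* Let $P$ be the transition matrix of the simple random walk on $G$. We have
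$$A^6=W^6+\sum_{i=0}^5W^i\,\frac\Delta nJ\,A^{5-i}.$$
The symmetric matrices $A$ and $W$ have absolute row sums at most $3\Delta$. Hence every entry of $A^6$ is at most $C_0^6\Delta^3+K\Delta^6/n$, and so $P^6(w,u)\le K\Delta^{-3}$ for all $w,u$.

We couple walks from all vertices by the exponential clock method (see Buchbinder et al. 2013). Take independent exponential variables $\tau_u$ of mean $1$. The *root* of $w$ is the vertex $u$ minimizing $\tau_u/P^6(w,u)$. It has law $P^6(w,\cdot)$, and the minimum is exponential with mean $1$. Either this minimum exceeds $3\ln\Delta$, or the root satisfies $\tau_u\le K\Delta^{-3}\ln\Delta$. The expected number of distinct roots is therefore at most $Kn\Delta^{-3}\ln\Delta$.

Join each $w$ to its root by a six-step random walk conditioned on that endpoint. Also choose one uniform incident edge at each root. For each $w$, the resulting seven edges form a simple random walk from $w$. The uniform distribution on vertices is at most twice the stationary one. For uniform $w$, each step thus uses a given edge with probability at most $2/m$.

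Give edge $c$ the weight $\mathbb E\,\mathrm{cost}(c)$. The total weight of the seven edges, averaged over $w$, has expectation at most
$$\frac{14}m\sum_c\mathbb E\,\mathrm{cost}(c)\le14\,\mathbb E(1+V+2k\,\mathrm{Def}).$$
Fix roots and edges for which this average and the number of roots are both at most three times their expectations.

Given $\mu$, choose a guess at each root by applying Lemma 5 to its chosen edge. Carry it back along each walk by six applications of Lemma 6. This gives the error bound. All guesses are determined by those at the roots. The logarithm of the number of possibilities is therefore at most $Kn\Delta^{-3}\ln\Delta\cdot\ln^2d=o(n)$. □

Now let $X$ be a uniformly random solution, and let $Y$ be a function of $X$. Let $T$ contain each variable independently with probability $x$, independently of $X$. Define
$$f_Y(x)=\frac1n\mathbb E_TH(X_T\mid Y),\qquad h_Y=f_Y'.$$
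Let $\mu_v$ be the conditional law of $X_v$ given $Y$ and $X_{T\setminus\{v\}}$. These laws form a random product distribution. The next statement is a form of the pinning lemma (Montanari 2008; Raghavendra and Tan 2012).

**Lemma 8** *The function $h_Y$ is nonincreasing, and $h_Y(x)=\ln L+\mathbb E(\mathrm{Exc}-\mathrm{Def})$. For $0<x\le1/2$,*
$$\mathbb EV\le12\,\frac{\ln d}\Delta\,x^{2-k}\,|h_Y'(x)|.$$

*Proof.* Differentiating the polynomial $f_Y$ gives $h_Y=\frac1n\sum_v\mathbb EH(\mu_v)$. Differentiating again gives
$$-nh_Y'=\sum_v\sum_{u\ne v}I_{uv},\qquad I_{uv}=\mathbb E_TI(X_u;X_v\mid Y,X_{T\setminus\{u,v\}}).$$
This proves the first two assertions.

For $v\in c$, put $I_{c,v}=\mathbb E_TI(X_v;X_{c\setminus\{v\}}\mid Y,X_{T\setminus c})$. Each possible value of $T\cap(c\setminus\{u,v\})$ has probability at least $x^{k-2}$. The chain rule therefore gives
$$I_{c,v}\le x^{2-k}\sum_{u\in c\setminus\{v\}}I_{uv}. \tag{6}$$

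Let $\pi$ be the law of $X_c$ given $Y$ and $X_{T\setminus c}$, and let $Q$ be the product of its marginals $\pi_v$. Since $\pi(R_c)=1$, we have $1-Q(R_c)\le-\ln Q(R_c)\le\mathrm{KL}(\pi\|Q)$. The Donsker–Varadhan inequality, applied to the indicator of violation, gives
$$\mathrm{viol}_c\le\sum_{v\in c}\mathrm{KL}(\mu_v\|\pi_v)+2\big(1-Q(R_c)\big).$$
By the chain rule, $\mathbb E\,\mathrm{KL}(\mu_v\|\pi_v)\le I_{c,v}$ and $\mathbb E\,\mathrm{KL}(\pi\|Q)\le\sum_{v\in c}I_{c,v}$. Hence $\mathbb E\,\mathrm{viol}_c\le3\sum_{v\in c}I_{c,v}$. Sum over $c$, using (6) and the fact that each pair lies in at most two scopes. □

*Proof of Theorem 1.* We show that every $(\delta,j)$-regular instance has $Z\le(KL)^n$, provided $r\ge C\max(\alpha,1)$. Since neither $K$ nor $C$ depends on $\delta$, the theorem then follows from Lemma 1 with $\delta$ small.

We may assume $Z\ge L^n$. Write $f,h$ for $f_Y,h_Y$ with $Y$ constant, and put $\psi(x)=f(x)-x\ln L$. Then $\psi$ is concave, $\psi(0)=0$, and $\psi(1)=\frac1n\ln Z-\ln L\ge0$. Fix a constant $x_0\le1/4$, to be chosen below, and let
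$$g=\max_{0\le x\le2x_0}\psi(x).$$

*Step 1: the deficit is small.* Concavity gives $\psi'(x_0)\le g/x_0$ and $\psi'(2x_0)\ge-2g$. Hence some $x\in[x_0,2x_0]$ has $|h'(x)|\le2g/x_0^2$. Suppose $r\ge12\alpha x_0^{-k}$. Since $\ln d/\Delta=\alpha/(2r)$, Lemma 8 gives at this $x$
$$\mathbb EV\le g,\qquad\mathbb E(\mathrm{Def}-\mathrm{Exc})=-\psi'(x)\le2g.$$
By Lemma 4, $\mathbb E\,\mathrm{Def}\le K(g+1)$. Lemma 7 now supplies guesses with average error at most $K(g+1)$. They are determined by $(T,X_T)$.

*Step 2: the solution can be guessed from little information.* If $w\notin T$, then $\mu_w$ is the law of $X_w$ given $(T,X_T)$. So the error of $\nu_w$ measures how well it predicts $X_w$ itself.

As $x\le1/2$, we can couple two copies $T,T'$ of the random set so that they are disjoint. Let $\nu_w^*$ be the guess obtained from $T$ if $w\notin T$, and from $T'$ otherwise. By averaging, we can fix $T$ and $T'$ so that
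$$\frac1n\sum_w\mathbb E\Big(\ln\frac1{L\nu_w^*(X_w)}-\theta_*\Big)^+\le U:=K_2(g+1). \tag{7}$$
Here $K_2\ge1$ depends only on $k$ and $p$, and not on $x_0$. The family $Y=(\nu_w^*)_w$ is now a function of $X$, and $H(Y)=o(n)$.

*Step 3: removing the tolerance.* Apply Lemma 8 with this $Y$ and a fresh random set. For every value $a$ in the support of $\mu_w$,
$$(s_w(a)-\theta_*)^+\le\Big(\ln\frac1{L\nu_w^*(a)}-\theta_*\Big)^++\frac{\nu_w^*(a)}{\mu_w(a)}.$$
By (7), for every $x$ we therefore have
$$\mathbb E\,\mathrm{Exc}_{\theta_*}\le U+1,\qquad h_Y(x)\le\ln L+U+1+\theta_*. \tag{8}$$

Put $x_1=\Delta^{-1/(2k)}$. We claim that $h_Y(2x_1)\le\ln L+U+4$. If not, (8) shows that $h_Y$ drops by at most $\theta_*$ on $[x_1,2x_1]$. Some $x$ in this interval then has $|h_Y'(x)|\le\theta_*/x_1$, and Lemma 8 gives $\mathbb EV/\ln d\le12\theta_*\Delta^{-1/2}$. Lemma 3, Jensen's inequality and (8) yield $h_Y(x)\le\ln L+U+3+o(1)$. This contradicts the monotonicity of $h_Y$, and proves the claim.

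Integrate $h_Y$, using (8) up to $2x_1$ and the claim afterwards. Since $f\le H(Y)/n+f_Y$, we obtain
$$\psi(x)\le H(Y)/n+2x_1\theta_*+x(U+4)=x(U+4)+o(1).$$

*Step 4: closing the estimate.* We have shown that
$$g\le2x_0\big(K_2(g+1)+4\big)+o(1).$$
Choose $x_0=1/(4K_2)$ and $C=12x_0^{-k}$. Then $g\le6$. By concavity, $\psi(1)\le g/x_0\le24K_2$. Thus $Z\le(e^{24K_2}L)^n$. □

## On Going Below the Square Root

Theorem 1 reduces the base $\sqrt d$ by any constant factor. We now consider reducing the exponent. Our hardness result rests on the following assumption.

**Conjecture** (Planted clique, arity $k$) *Fix $0<\rho\le1/2$ and $\eta>0$. Consider the random $k$-uniform hypergraph on $N$ vertices with edge probability $\rho$, with or without a clique planted on a uniform set of $\lceil N^{1/2-\eta}\rceil$ vertices. For every randomized polynomial-time test between these two cases, the sum of the error probabilities is bounded away from zero for large $N$.*

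For $k=2$ this follows from the planted clique hypothesis as stated by Hajek et al. (2015), taken at every constant density. Luo and Zhang (2020) state the hypergraph conjecture for $\rho=1/2$. We need it for every constant $\rho$.

Call a certifier *separable* if it accepts exactly when the scopes pass one test and every relation passes a second test. We require the second test to be invariant under permuting the values of any coordinate. The certifier of Theorem 1 is separable.

**Theorem 2** *Assume the conjecture for arity $k$, and let $r>0$ and $0<p<1$ be arbitrary.*

*(a) If $\alpha>1/k$ and $t>2k\alpha/(k\alpha-1)$, then no polynomial-time algorithm certifies $Z<d^{n/t}$.*

*(b) If $\alpha>0$ and $t>2$, then no separable certifier with polynomial-time tests certifies $Z<d^{n/t}$.*

*Proof.* (a) The hypothesis allows us to choose $\beta>1/k$ and $\eta>0$ with
$$(\alpha+\beta)(1/2-\eta)-\beta>\alpha/t.$$
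Put $b=\lceil n^\beta\rceil$, and identify the $N=bd$ vertices of the input hypergraph with $[b]\times[d]$. In the planted case, the hypergeometric Chernoff bound shows that whp each of the $b$ blocks contains at least $d^{1/t}$ clique vertices.

Draw the scopes of Model RB, and call two variables adjacent if they share a scope. Whp each variable is in at most $\ln^2n$ scopes, and each pair is in at most two. Colour the variables in turn from $[b]$. Each colour is chosen uniformly among those not yet used within distance two. At least $b/2$ colours are always available.

Every scope receives $k$ distinct colours. Two scopes with the same set of colours are either disjoint or equal as sets. The probability that some $i$ pairwise disjoint scopes have the same set of colours is at most
$$m^ib^k\big(k!\,2^kb^{-k}\big)^i.$$
Since $k\beta>1$, this is $o(1)$ for a large constant $i$. So whp each set of colours belongs to at most $2i$ constraints.

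Take $\rho=(q/2)^{2i}$, and make $2i$ copies of the input by cloning (Brennan et al. 2018). A present edge is put in all copies. For an absent edge, draw $2i$ independent Bernoulli($q/2$) indicators, conditioned on not all being $1$. Without a planted clique, the copies are independent random hypergraphs of density $q/2$. A planted clique survives in every copy.

Assign different copies to constraints with the same set of colours. Value $a$ of variable $v$ corresponds to the vertex $(\mathrm{colour}(v),a)$, so each tuple of a constraint corresponds to a potential edge in its copy. Among the tuples whose edges are absent, disallow a uniform set of $pd^k$. Without a planted clique there are enough such tuples whp, because $1-q/2>p$.

Answer "not planted" exactly when all these steps succeed and the certifier accepts. Without a planted clique, all tuples of all constraints read independent indicators. The instance is then within $o(1)$ of Model RB in total variation, and it is accepted whp. With a planted clique, every assignment that uses only clique vertices is a solution. Then $Z\ge d^{n/t}$ whp, and the certifier cannot accept. This contradicts the conjecture.

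(b) For large $n$, some collection of scopes passes the first test. Suppose the second test accepted a relation containing a product of $k$ sets, each of size at least $d^{1/t}$. Permute the values so that these sets are initial segments, and place this relation on every scope. The certifier would accept an instance with $Z\ge d^{n/t}$.

So the second test rejects all such relations, while it accepts a random relation whp. Build a single relation as in (a), using $N=kd$ vertices, $\rho=q/2$ and $\eta<1/2-1/t$. The second test then detects the planted clique, which contradicts the conjecture. □

When $\alpha>3/k$, part (a) covers every $t\ge3$. Assuming the conjecture, for such $\alpha$ and $r\ge C\max(\alpha,1)$, an integer $t\ge2$ thus admits a polynomial-time certifier **if and only if $t=2$**.

This barrier disappears in quasi-polynomial time. The argument is a routine variant of the analysis of backtrack-free search (Li et al. 2008), and we include it for comparison.

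**Theorem 3** *Let $\chi=\max_{0\le x\le1}\big(x-(r/r_s)x^k\big)$, where $r_s=-\alpha/\ln q$. For every fixed $\varepsilon>0$, one can certify $Z<d^{(\chi+\varepsilon)n}$ in time $n^{O(\ln n)}$.*

*Proof.* Number the variables $1,\dots,n$, and let $j_v$ count the constraints whose largest variable is $v$. Whp all $j_v$ are $O(\ln n)$, and we reject otherwise. For each of these constraints separately, choose values for its other variables. Let $N_v$ be the maximum, over all choices, of the number of values still allowed for $v$. Then $Z\le\prod_vN_v$ for every instance, and the product is computable in time $n^{O(\ln n)}$.

With independently allowed tuples, each choice leaves a Binomial($d,q^{j_v}$) number of values. This exceeds $6dq^{j_v}+\ln^3n$ with probability at most $2^{-\ln^3n}$. The union bound and the conditioning on the sizes of the $j_v$ relations cost a factor $e^{O(\ln^2n)}$. So whp $N_v\le6dq^{j_v}+\ln^3n$ for all $v$.

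Each $j_v$ has mean $kr(v/n)^{k-1}\ln n+o(1)$ and variance $O(\ln n)$. Hence $\sum_v|j_v-\mathbb Ej_v|=o(n\ln n)$ whp. It follows that whp
$$\frac1n\sum_v\log_dN_v\le\int_0^1\big(1-k(r/r_s)x^{k-1}\big)^+dx+o(1)=\chi+o(1).\qquad\square$$

Since $\chi\to0$ as $r\to\infty$, this handles each $t$ at large density. For $k=2$ and $r\ge r_s/2$ we have $\chi=r_s/(4r)$. In the case $k=t=2$ tested by Yin and Huang, it therefore handles every $r>r_{cr}$.

## Conclusion

At sufficiently high constant density, polynomial time suffices to certify that Model RB has fewer than $(\varepsilon\sqrt d)^n$ solutions. Under the planted clique conjecture stated above, and for $\alpha>3/k$, it never suffices to certify fewer than $d^{n/3}$.

Two gaps remain. Our constant $C$ is large, and we do not know whether polynomial time handles $t=2$ all the way down to $r_{cr}$. Also, for certifiers that are not separable, we have not excluded $2<t\le2k\alpha/(k\alpha-1)$ when $\alpha>1/k$, or any $t>2$ when $\alpha\le1/k$.
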